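# THE SUCCESS COST OF TYING POLICIES ACROSS ENVIRONMENT VARIANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forcing one policy on several environment variants lowers the optimal KL-regularized objective by an amount $\beta\delta$, where $\beta$ is the KL coefficient. Pinsker's inequality limits the resulting change in mean success to $\sqrt{\delta/2}$. We determine the worst-case change for exact optima over history-dependent policies in finite environments with $H$ decisions, positive references, and utilities in $[0,1]$. Let $I$ be the information that an episode, including its outcome, reveals about the variant beyond the initial observation. For $0<\delta<1$ and $I\le1$, the worst case has order $\delta\min\{H,\log(e/\delta)\}+\sqrt{\delta I}$. When $I=0$ it equals $\delta\,[H\tanh(\log(1/\delta)/(4H))+O(1)]$, with remainder between $-5/4$ and $5$. If transitions are also deterministic, it is exactly $1-e^{-\delta}$. The logarithm already occurs for two variants with identical dynamics and rewards whose references differ at one reward-irrelevant decision.

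## 1. Introduction

The question studied here is *how much success can change when one policy must serve several variants of an environment*. Chojecki computes the regularized objective lost by such tying for one-response tasks with a common reward [1, Theorem 3.2]. For two binary variants he also gives the exact change in success, which can have either sign [1, Corollary 3.3]. His general conversion from objective to success uses Pinsker's inequality, so a loss $\beta\delta$ costs at most $\sqrt{\delta/2}$ in success [1, Theorem 3.1]. We determine how far this conversion can be improved for the tied optimum, allowing interactive episodes and changed rules.

Write $\Gamma$ for the mean success of the tied optimum minus that of the separate optima. Let $I$ be the information that a tied-policy episode reveals about the variant, given its initial observation. Put

$$
\Psi_H(\delta)=H\tanh\frac{\log(1/\delta)}{4H}. \tag{1.1}
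$$

For finite environments, positive references, unrestricted policies, utilities in $[0,1]$, and $0<\delta\le1$, we prove

$$
|\Gamma|\le\delta\,\bigl(\Psi_H(\delta)+9\bigr)+6\sqrt{\delta I} \tag{1.2}
$$

(Theorem 3.3). The first term is attained up to an additive $O(\delta)$ at every horizon (Theorem 4.1). The second is attained up to a constant factor when $I\le1$ (Proposition 4.2). Three regimes result. Common deterministic transitions give a linear rate. Common stochastic transitions give $(\frac14+o(1))\,\delta\log(1/\delta)$ as $\delta\to0$ at unrestricted horizon. The square-root rate requires episodes that carry information about the variant.

Causal Gibbs policies, logarithmic pooling, and KL-coupled multitask policies are established [2–5]. Our tied problem is equivalent to reverse-KL distillation from several teachers. For that problem, Di et al. identify a geometric aggregate as the target and bound the regret of learning it [6], and Xie et al. convert distillation losses into success gaps through Pinsker's inequality [7, Appendix E.2]. Yang et al. identify an irreducible loss for a privileged teacher under forward KL [8]. Zhang observes that deterministic telescoping does not extend to stochastic tools [9, Appendix I.5]. Foster, Block, and Misra obtain imitation bounds linear in squared Hellinger distance for deterministic experts, and variance-dependent bounds for stochastic ones [10]. Our upper bounds need no determinism or variance condition on the teachers; they use the optimality of the tied policy.

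The horizon term comes from a martingale inequality proved by Burkholder's method of separately concave functions [11]. Logarithmic losses for martingale transforms near $L^1$ are classical [12], but we have not found the finite-length form (1.1) elsewhere. The information term uses a convex function of the kind employed for Carleson embeddings [13]. Both inequalities are proved in Appendix A.

## 2. Variants and tied policies

Draw a variant $V$ from a finite set with weights $w_v>0$. An episode is $\tau=(o_0,a_0,o_1,\dots,a_{H-1},o_H)$, and $h_t$ is its prefix ending at $o_t$. Variant $v$ has an initial law and an observation kernel $K_v(o\mid h,a)$. Observation and action sets are finite and common to the variants. Early termination is padded with a single dummy action, and histories impossible in every variant are discarded. Logarithms are natural.

The utility $U(\tau)\in[0,1]$ is a common function of the episode, and we call its mean *success*. A utility that depends on hidden states or on $v$ is covered by appending a Bernoulli verdict with that mean to $o_H$. The verdict arrives after the last decision, so it changes no policy, but it counts toward the information $I$ below.

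Fix $\beta>0$ and references $q_v(a\mid h)>0$. If $P_v^\pi$ is the episode law of policy $\pi$ in variant $v$, the causal objective is

$$
F_v(\pi)=\mathbb E_v^\pi U-\beta\,\mathrm{KL}(P_v^\pi\|P_v^{q_v}).
$$

A *shared* policy sees the history but not $V$. Under any shared policy, the posterior $w_v(h)=\mathbb P(V=v\mid h)$ is the same, since action probabilities cancel in Bayes' rule. It is unchanged by conditioning on the next action. Write $\bar K(o\mid h,a)=\sum_vw_v(h)K_v(o\mid h,a)$.

**Lemma 2.1 (Causal pooling).** *Each $F_v$ has a positive maximizer $\pi_v$. For any fixed kernels, $U$, and $\beta$, every collection of positive policies $(\pi_v)$ arises from suitable references. The normalized loss of a shared policy is*

$$
c(\pi):=\frac1\beta\sum_vw_v\bigl[F_v(\pi_v)-F_v(\pi)\bigr]=\sum_vw_v\,\mathrm{KL}(P_v^\pi\|P_v^{\pi_v}). \tag{2.1}
$$

*Put $G(a\mid h)=\prod_v\pi_v(a\mid h)^{w_v(h)}$ and $D(h_H)=0$, and define recursively*

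$$
\bar D(h,a)=\sum_o\bar K(o\mid h,a)D(hao),\qquad D(h)=-\log\sum_aG(a\mid h)e^{-\bar D(h,a)}. \tag{2.2}
$$

*Then $D\ge0$, and $\pi_{\rm tie}=Ge^{D-\bar D}$ minimizes $c$. With $\delta=\mathbb ED(h_0)$,*

$$
c(\pi)=\delta+\sum_vw_v\,\mathrm{KL}(P_v^\pi\|P_v^{\pi_{\rm tie}}). \tag{2.3}
$$

*Proof.* Set $W_v(h_H)=U$, $\bar W_v(h,a)=\sum_oK_v(o\mid h,a)W_v(hao)$, and

$$
W_v(h)=\beta\log\sum_aq_v(a\mid h)e^{\bar W_v(h,a)/\beta},\qquad \pi_v=q_ve^{(\bar W_v-W_v)/\beta}.
$$

Substitute $\beta\log(\pi/q_v)=\beta\log(\pi/\pi_v)+\bar W_v-W_v$ into $F_v$. The last two terms telescope in expectation, giving $F_v(\pi)=\mathbb E_vW_v(h_0)-\beta\,\mathrm{KL}(P_v^\pi\|P_v^{\pi_v})$. This proves optimality and (2.1). Conversely, given $\pi_v$, run the same backward recursion with

$$
W_v(h)=-\beta\log\sum_a\pi_v(a\mid h)e^{-\bar W_v(h,a)/\beta},\qquad q_v=\pi_ve^{(W_v-\bar W_v)/\beta}. \tag{2.4}
$$

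The resulting $q_v$ is a positive reference with optimum $\pi_v$.

The weighted arithmetic–geometric mean inequality gives $\sum_aG(a\mid h)\le1$, so $D\ge0$ by induction. Conditioning on $(h_t,a_t)$ gives $c(\pi)=\mathbb E^\pi\sum_t\log(\pi/G)(a_t\mid h_t)$. Substitute $\log(\pi/G)=\log(\pi/\pi_{\rm tie})+D-\bar D$ and telescope to obtain (2.3). □

We call $\delta$ the *tying cost*. It equals $(F^*_{\rm sep}-F^*_{\rm tie})/\beta$ in the notation of [1]. For a positive shared policy, define

$$
\Gamma(\pi)=\sum_vw_v\bigl[\mathbb E_v^\pi U-\mathbb E_v^{\pi_v}U\bigr],\qquad I(\pi)=I(V;\tau\mid o_0)=\mathbb E^\pi\log\frac{w_V(h_H)}{w_V(h_0)}.
$$

Without an argument, $\Gamma$ and $I$ refer to $\pi_{\rm tie}$. Common kernels give $I=0$, however different the references are. The setting of [1, Theorem 3.2] has $H=1$ and $I=0$.

**Definition 2.2 (Worst-case success change).** $\Lambda_H(\delta,\iota)$ is the supremum of $|\Gamma|$ over all the families above with $H$ decisions, tying cost at most $\delta$, and $I\le\iota$.

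By (2.4), $\Lambda_H$ does not depend on $\beta$. Replacing $U$ by $1-U$ while retaining the policies $\pi_v$ reverses the sign of $\Gamma$ and preserves $\delta$ and $I$. The worst gain therefore equals the worst loss.

## 3. Upper bounds

For a positive shared policy $\pi$, let expectations refer to its joint law of $(V,\tau)$. Define

$$
\ell_t=\log\frac{\pi(a_t\mid h_t)}{\pi_V(a_t\mid h_t)},\qquad X_t=\mathbb E[\ell_t\mid h_t,a_t]=\log\frac{\pi(a_t\mid h_t)}{G(a_t\mid h_t)}.
$$

Put $S=\sum_{t<H}\ell_t$ and $X=\sum_{t<H}X_t$, so $\mathbb ES=\mathbb EX=c(\pi)$. The joint law under the separate optima has density $e^{-S}$ relative to that under $\pi$. Hence

$$
\Gamma(\pi)=\mathbb E[(1-e^{-S})U]. \tag{3.1}
$$

The estimates below hold the policies fixed and use only $0\le U\le1$. Applying an upper bound to $1-U$ therefore bounds $-\Gamma$ as well.

For the tied optimum, abbreviate $D_t=D(h_t)$ and $\bar D_t=\bar D(h_t,a_t)$. Then

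$$
X=\sum_{t<H}(D_t-\bar D_t),\qquad \mathbb E[D_{t+1}\mid h_t,a_t]=\bar D_t,\qquad \mathbb E[\bar D_t\mid h_t]\le D_t. \tag{3.2}
$$

The inequality follows from Jensen's inequality and $\mathbb E[e^{\bar D_t}\mid h_t]=e^{D_t}\sum_aG(a\mid h_t)\le e^{D_t}$. Thus $D_0,\bar D_0,D_1,\dots$ is a nonnegative supermartingale with initial mean $\delta$, and $X$ collects its decrements at action steps only.

**Proposition 3.1 (Uninformative episodes).** *If $I=0$, then*

$$
|\Gamma|\le\mathbb E(1-e^{-X})_+. \tag{3.3}
$$

*If, in addition, $o_1,\dots,o_{H-1}$ are each determined by the preceding history and action, then $|\Gamma|\le1-e^{-\delta}$. For every $\delta>0$, one-decision families with $I=0$ and cost at most $\delta$ approach this bound.*

*Proof.* If $I=0$, then $w_v(h_t)=w_v(h_0)$ for all $t$, so $\mathbb E[S\mid\tau]=X$. Jensen's inequality gives $\mathbb E[e^{-S}\mid\tau]\ge e^{-X}$, and (3.1) yields (3.3). Under the additional hypothesis, $\bar D_t=D_{t+1}$ for every $t$, so $X=D_0\ge0$. Concavity gives $\mathbb E(1-e^{-D_0})\le1-e^{-\delta}$.

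For sharpness, put $z=e^{-\delta}$ and take two equally weighted variants with

$$
\pi_1=(z,\,1-z-\eta,\,\eta),\qquad \pi_2=(z,\,\eta,\,1-z-\eta),\qquad 0<\eta<1-z.
$$

Reward only the first action. Since $\sum_aG(a)=z+2\sqrt{\eta(1-z-\eta)}\ge z$, the cost is at most $\delta$. As $\eta\downarrow0$, tied success tends to $1$, while separate success remains $z$. □

For a one-response task with common reward, suppose $|\log q_v-\log q|\le\varepsilon$ for some reference $q$, whose optimum is $p$. Then $\pi_v\propto pe^{\eta_v}$ with $|\eta_v|\le\varepsilon$. Hoeffding's lemma [14] gives

$$
\mathrm{KL}(p\|\pi_v)=\log\mathbb E_pe^{\eta_v-\mathbb E_p\eta_v}\le\varepsilon^2/2.
$$

Consequently $|\Gamma|\le\delta\le\varepsilon^2/2$. The bounds in [1, Theorem 3.1 and Corollary 3.3] give $\delta\le2\varepsilon$ and a success loss of at most $\sqrt\varepsilon$.

When rules differ, later observations change the posterior, and $\mathbb E[S\mid\tau]$ need not equal $X$. The next result controls the discrepancy.

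**Proposition 3.2 (Separating disagreement from information).** *Every positive shared policy, with $c=c(\pi)$, satisfies*

$$
|\Gamma(\pi)|\le\mathbb EX_++3c+6\sqrt{c\,I(\pi)}. \tag{3.4}
$$

*Proof.* If $c=0$, the two joint laws coincide and $\Gamma(\pi)=0$. Assume $c>0$. Define

$$
\begin{aligned}
m_t&=\mathbb E[U\mid h_t],& x_t&=\mathbb E[U\mid V,h_t]-m_t,\\
\bar m_t&=\mathbb E[U\mid h_t,a_t],& \bar x_t&=\mathbb E[U\mid V,h_t,a_t]-\bar m_t,
\end{aligned} \tag{3.5}
$$

and put $f_t=\bar x_t-x_t\in[-2,2]$. Since $1-e^{-S}\le S$, equation (3.1) gives

$$
\Gamma(\pi)\le\sum_t\mathbb E[\ell_tU]=\sum_t\mathbb E[\ell_t\bar m_t]+\sum_t\mathbb E[\ell_tx_t]+\sum_t\mathbb E[\ell_tf_t].
$$

The first sum equals $\sum_t\mathbb E[X_t\bar m_t]=\mathbb E[XU]\le\mathbb EX_+$. The second is at most $c$, because $x_t\le1$ is determined by $(V,h_t)$ and $\mathbb E[\ell_t\mid V,h_t]$ is a nonnegative KL divergence.

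For the third, let $\varphi(\ell)=e^{-\ell}-1+\ell\ge0$. Since $\mathbb Ee^{-\ell_t}=1$, we have $\sum_t\mathbb E\varphi(\ell_t)=c$. For $r\le1$,

$$
\sup_\ell\,[r\ell-\varphi(\ell)]=r+(1-r)\log(1-r)\le r^2.
$$

Apply this with $r=\theta f_t$, where $0<\theta\le1/2$. Lemma A.2 gives $\sum_t\mathbb Ef_t^2\le9I(\pi)$, so

$$
\sum_t\mathbb E[\ell_tf_t]\le c/\theta+9\theta I(\pi).
$$

Choosing $1/\theta=2+3\sqrt{I(\pi)/c}$ bounds the right side by $2c+6\sqrt{cI(\pi)}$. □

**Theorem 3.3 (Success change at the tied optimum).** *For every family of Section 2 with $0<\delta\le1$,*

$$
|\Gamma|\le\delta\,\bigl(\Psi_H(\delta)+9\bigr)+6\sqrt{\delta I}.
$$

*If $I=0$, the constant $9$ can be replaced by $5$.*

*Proof.* By (3.2), Lemma A.1 applies and gives $\mathbb E\min\{X_+,1\}\le\delta(\Psi_H(\delta)+5)$. For $I=0$, combine this with (3.3).

In general, $\mathbb E[e^{-X_t}\mid h_t]=\sum_aG(a\mid h_t)\le1$. Iterated conditioning gives $\mathbb Ee^{-X}\le1$, hence $\mathbb E\varphi(X)\le\mathbb EX=\delta$. For $X\ge0$ we have $X=(1-e^{-X})+\varphi(X)$, so $X_+\le\min\{X_+,1\}+\varphi(X)$ everywhere. Therefore $\mathbb EX_+\le\delta(\Psi_H(\delta)+6)$, and Proposition 3.2 completes the proof. □

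The bound does not depend on the number of variants, the alphabet sizes, or the smallest reference probability. Since $\Psi_H(\delta)\le\frac14\log(1/\delta)$, it also has a horizon-free form.

## 4. Extremal families

In the first construction, the separate optima agree until the last decision. The tied policy anticipates their eventual disagreement and alters its earlier choices to avoid it. Each stage contributes a comparable success change, because the remaining cost grows as the stage becomes less likely to be reached.

**Theorem 4.1 (The logarithm is necessary).** *Fix $H\ge2$, $\beta>0$, $0<\delta<1$, and either sign. There are two equally weighted variants with identical dynamics, a common binary utility, and at most two actions per history such that:*

1. *their references differ only at one final decision, which does not affect utility;*
2. *the tying cost is exactly $\delta$, and $I=0$;*
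3. *$\Gamma$ has the chosen sign, and $|\Gamma|\ge\delta\,(\Psi_H(\delta)-5/4)$.*

*Proof.* Put $n=H-1$ and $\rho=\delta^{1/(2n)}$. The observed states are $0,\dots,n$, starting at $0$. At a state $t<n$, the action *stop* ends the episode with utility $1$. The action *go* leads to state $t+1$ with probability $\rho$, and otherwise ends the episode with utility $0$. At state $n$, both actions end the episode with utility $0$.

At state $n$, let $\pi_1$ and $\pi_2$ choose the first action with probabilities $(1\pm r)/2$, where $r=\sqrt{1-e^{-2}}$. The cost (2.2) at this state is $-\log\sqrt{1-r^2}=1$. Define

$$
d_t=\delta\rho^{-2t}\quad(0\le t\le n),\qquad \bar d_t=\rho\,d_{t+1}=d_t/\rho\quad(0\le t<n),
$$

so that $d_n=1$. At state $t<n$, let both policies choose *go* with probability

$$
g_t=\frac{1-e^{-d_t}}{1-e^{-\bar d_t}}\in[\rho,1).
$$

The lower bound follows from concavity of $x\mapsto1-e^{-x}$. Obtain the references from (2.4). Both soft values vanish at state $n$, so backward induction shows that the references agree at all earlier states.

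Since $1-g_t+g_te^{-\bar d_t}=e^{-d_t}$, recursion (2.2) has value $d_t$ at state $t$. The tying cost is thus $d_0=\delta$, and the tied policy chooses *go* with probability $p_t=g_te^{d_t-\bar d_t}<g_t$.

Let $J_t$ and $J_t'$ be separate and tied success from state $t$. Then $J_n=J_n'=0$, and

$$
J_t=1-g_t(1-\rho J_{t+1}),\qquad J_t'=1-p_t(1-\rho J'_{t+1}).
$$

Because $g_t\ge\rho$, induction gives $J_t\le1/(1+\rho)$, and hence $1-\rho J_t\ge1/(1+\rho)$. Subtracting the recursions and iterating yields

$$
\Gamma=\sum_{t<n}\Bigl(\prod_{s<t}\rho p_s\Bigr)(g_t-p_t)(1-\rho J_{t+1})>0. \tag{4.1}
$$

We have $p_s\ge\rho e^{-(\bar d_s-d_s)}$, and therefore

$$
g_t-p_t=p_t(e^{\bar d_t-d_t}-1)\ge p_t(\bar d_t-d_t)\ge(1-\rho)\,d_t\,e^{-(\bar d_t-d_t)}.
$$

Also $\sum_{s\le t}(\bar d_s-d_s)\le\bar d_t$, since $\bar d_s\le d_{s+1}$. Term $t$ of (4.1) is consequently at least

$$
\rho^{2t}d_t\,\frac{1-\rho}{1+\rho}\,e^{-\bar d_t}\ \ge\ \delta\,\frac{1-\rho}{1+\rho}\,(1-\bar d_t).
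$$

Now $\sum_{t<n}\bar d_t\le\rho/(1-\rho^2)$ and $(1-\rho)/(1+\rho)=\tanh(\log(1/\delta)/(4n))$. Summing gives

$$
\Gamma\ge\delta\Bigl(\Psi_n(\delta)-\frac{\rho}{(1+\rho)^2}\Bigr)\ge\delta\Bigl(\Psi_n(\delta)-\frac14\Bigr).
$$

Finally, $\Psi_H\le\Psi_n+1$. For a loss instead of a gain, replace $U$ by $1-U$ and recompute the references by (2.4). They again differ only at state $n$. □

Small disagreement per decision does not remove the logarithm. Replace the last decision by $N$ reward-irrelevant decisions, each with $r=\sqrt{1-e^{-2/N}}$. This preserves $\delta$ and $\Gamma$ at horizon $n+N$, while the ratio of the two references tends uniformly to $1$ as $N\to\infty$.

**Proposition 4.2 (The information term is necessary).** *For every $\delta>0$ and $0<\iota\le1$, there is a one-decision family with tying cost $\delta$, information $I\le\iota$, and*

$$
\Gamma=-\tfrac12\sqrt{\iota\,(1-e^{-2\delta})}.
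$$

*Proof.* Let $V$ be uniform on $\{-1,1\}$, and let $a\in\{-1,1\}$. The verdict $U$ equals $1$ with probability $(1+\sqrt\iota\,Va)/2$. Take $\pi_v(a)=(1+rva)/2$ with $r=\sqrt{1-e^{-2\delta}}$. The geometric pool is constant and has total mass $e^{-\delta}$. Thus the cost is $\delta$, and the tied policy is uniform. Tied success is $1/2$, whereas separate success is $(1+r\sqrt\iota)/2$.

The information $I$ is the KL divergence from a Bernoulli law of mean $(1+\sqrt\iota)/2$ to the uniform law. It is at most the corresponding $\chi^2$ divergence, which equals $\iota$. □

At $\iota=1$, this example attains Pinsker's bound asymptotically as $\delta\to0$. Only the final verdict reveals anything about $V$, so the outcome cannot be omitted from the definition of $I$.

**Corollary 4.3 (The worst-case law).** *For all $H\ge1$ and $0<\delta<1$,*

$$
-\frac54\le\frac{\Lambda_H(\delta,0)}{\delta}-H\tanh\frac{\log(1/\delta)}{4H}\le5. \tag{4.2}
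$$

*For $0\le\iota\le1$, with universal implied constants,*

$$
\Lambda_H(\delta,\iota)\asymp\delta\min\{H,\log(e/\delta)\}+\sqrt{\delta\iota}. \tag{4.3}
$$

*Proof.* The function $\delta(\Psi_H(\delta)+C)$ is increasing on $(0,1]$ for $C\ge1/4$, since $\delta\Psi_H'(\delta)\ge-1/4$. Theorem 3.3 therefore bounds every family of cost at most $\delta$; zero cost gives $\Gamma=0$. Theorem 4.1 gives the lower bound in (4.2) for $H\ge2$, and that bound is trivial for $H=1$.

After padding, Proposition 3.1 gives $\Lambda_H(\delta,\iota)\ge\delta/2$, and Proposition 4.2 gives $\Lambda_H(\delta,\iota)\ge\frac12\sqrt{(1-e^{-2})\delta\iota}$. Combine these with (4.2) and $1+\Psi_H(\delta)\asymp\min\{H,\log(e/\delta)\}$. □

## 5. Inexact optimization and scope

By Lemma 2.1, the policies $\pi_v$ may be arbitrary positive teachers. The function $c(\pi)$ is then the average sequence-level reverse-KL loss of a student that does not see the teacher's label. Equation (2.3) splits this loss into an irreducible part and an optimization error. The two parts affect success at different rates.

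**Corollary 5.1 (Inexact and local pooling).** *Suppose $0<\delta\le1$. Every positive shared policy with $c(\pi)\le\delta+\alpha$ satisfies*

$$
|\Gamma(\pi)|\le\sqrt{\alpha/2}+\delta\,(\Psi_H(\delta)+9)+6\sqrt{\delta I}.
$$

*The local pool $\pi_{\rm loc}(a\mid h)\propto G(a\mid h)$ satisfies*

$$
|\Gamma(\pi_{\rm loc})|\le4c(\pi_{\rm loc})+6\sqrt{c(\pi_{\rm loc})\,I(\pi_{\rm loc})}.
$$

*Proof.* By (2.3) and Pinsker's inequality, the successes of $\pi$ and $\pi_{\rm tie}$ differ by at most $\sqrt{\alpha/2}$. Apply Theorem 3.3. For the local pool, $X_t=-\log\sum_aG(a\mid h_t)\ge0$, so $\mathbb EX_+=c(\pi_{\rm loc})$. Apply Proposition 3.2. □

The local pool minimizes the next-action reverse KL and ignores later disagreement. Its bound has no logarithm, but it involves a cost that can exceed $\delta$. In Theorem 4.1 the local pool has $\Gamma=0$, so that lower bound concerns the optimizer of the tied objective and not every shared policy.

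These are population results for finite environments. They do not show that a neural policy class or a training algorithm achieves a small $\alpha$, and they do not estimate $I$ from data. The constants $5$, $9$, and $6$ are not optimized, and Pinsker's bound remains better when $\delta$ or $I$ is large. The best constant multiplying $\sqrt{\delta I}$ is left open.

## Appendix A. Martingale inequalities

All probability spaces below are finite.

**Lemma A.1 (Alternating decrements).** *Let $\mathcal F_0\subset\bar{\mathcal F}_0\subset\mathcal F_1\subset\dots\subset\bar{\mathcal F}_{H-1}\subset\mathcal F_H$ be a filtration. Let $D_t\ge0$ be $\mathcal F_t$-measurable, with $D_H=0$, and put $\bar D_t=\mathbb E[D_{t+1}\mid\bar{\mathcal F}_t]$. Suppose $\mathbb E[\bar D_t\mid\mathcal F_t]\le D_t$ and $\mathbb ED_0\le\delta$, where $0<\delta\le1$. Then $X=\sum_{t<H}(D_t-\bar D_t)$ satisfies*

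$$
\mathbb E\min\{X_+,1\}\le\delta\,(\Psi_H(\delta)+5).
$$

*Proof.* **Truncation.** Put $D_t'=\min\{D_t,1\}$ and $\bar D_t'=\mathbb E[D'_{t+1}\mid\bar{\mathcal F}_t]\le\min\{\bar D_t,1\}$. These variables satisfy the hypotheses. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\max_tD_t>1)\le\delta$. Off that event, $X\le\sum_t(D'_t-\bar D'_t)$. It therefore suffices to prove the bound with $4$ in place of $5$ when every $D_t\le1$.

**Coordinates.** Define

$$
Y_t=D_0+\sum_{j<t}(D_{j+1}-\bar D_j),\qquad Z_t=\sum_{j<t}(\bar D_j-D_j).
$$

Then $Y_t+Z_t=D_t$, $Y_t+Z_{t+1}=\bar D_t$, and $Y_H=X$. The variable $Z_{t+1}$ is $\bar{\mathcal F}_t$-measurable, and

$$
\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t,\qquad \mathbb E[Y_{t+1}\mid\bar{\mathcal F}_t]=Y_t.
$$

The function $\psi(x)=2x-x^2$ is concave and increasing on $[0,1]$, so

$$
\mathbb E\psi(D_{t+1})=\mathbb E\psi(\bar D_t)-\mathbb E(Y_{t+1}-Y_t)^2\le\mathbb E\psi(D_t)-\mathbb E(Y_{t+1}-Y_t)^2.
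$$

Summing and using orthogonality of martingale increments gives $\mathbb EY_H^2\le\mathbb ED_0^2+\mathbb E\psi(D_0)\le2\delta$. Let $T$ be the first $t$ with $|Y_t|>1$, or $\infty$ if there is none. The maximal inequality for $Y_t^2$ gives

$$
\mathbb P(T\le H)\le2\delta. \tag{A.1}
$$

Also $|Y_{T\wedge H}|\le2$, because $|Y_0|\le1$ and the increments have magnitude at most $1$.

**Two concave functions.** Set

$$
s=\frac{\log(1/\delta)}{2H},\qquad b=\frac1{1+e^s}\le\frac12,\qquad \kappa=b(1-b),\qquad \lambda=1-2b-2\kappa s.
$$

For $u\in\{b,1-b\}$ and $d=y+z>0$, define

$$
B_u(y,z)=(y-ud)_++d-\kappa d\log\max\Bigl\{\frac yu,\frac z{1-u}\Bigr\}.
$$

The maximum is at least $d$, and its first entry attains it exactly when $y\ge ud$. The function extends continuously to $d=0$ with value $y_+$. We need four properties on the half-plane $d\ge0$.

(i) *$B_b$ is concave in $z$, and is nondecreasing in $z$ where $|y|\le1$ and $d\le1$.* For $d>0$,

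$$
\partial_zB_b=\begin{cases}1-b-\kappa\log(y/b),& y\ge bd,\\[2pt] 1-\kappa\log\bigl(z/(1-b)\bigr)-\kappa d/z,& y\le bd.\end{cases}
$$

Both expressions equal $1-b-\kappa\log d$ at $y=bd$. The first is constant in $z$. The second has derivative $-\kappa(z-y)/z^2\le0$, since $z\ge(1-b)d\ge y$ in that region. This proves concavity. If $|y|\le1$ and $d\le1$, the first expression is at least $\frac12-b\log(1/b)\ge\frac12-\frac1e>0$. In the second, $z\le2$ and $\kappa d/z\le b$, so it is at least $\frac12-\frac14\log4>0$.

(ii) *$B_{1-b}$ is concave in $y$.* This follows from (i) and the identity $B_{1-b}(y,z)=B_b(z,y)+y-(1-b)d$.

(iii) *We have $\lambda\ge0$ and $\kappa sd\le B_b-B_{1-b}\le(\kappa s+\lambda)d$.* For $d>0$, put $\gamma=y/d$. The ratio $(B_b-B_{1-b})/d$ equals $\kappa s$ for $\gamma\le b$, and $1-2b-\kappa s=\kappa s+\lambda$ for $\gamma\ge1-b$. Between these points it equals

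$$
\gamma-b-\kappa\log\frac\gamma{1-\gamma},
$$

whose derivative $1-\kappa/[\gamma(1-\gamma)]$ is nonnegative.

(iv) *$B_b\ge0$ where $|y|\le2$ and $d\le1$.* There the maximum is at most $3/b$, and $\kappa\log(3/b)\le\frac14\log3+\frac1e<1$.

**Iteration.** Apply the upper bound in (iii), then (ii), then the lower bound in (iii):

$$
\begin{aligned}
\mathbb E[B_b(Y_{t+1},Z_{t+1})\mid\bar{\mathcal F}_t]
&\le B_{1-b}(Y_t,Z_{t+1})+(\kappa s+\lambda)\bar D_t\\
&\le B_b(Y_t,Z_{t+1})+\lambda\bar D_t.
\end{aligned}
$$

On $\{T>t\}$, property (i) gives $\mathbb E[B_b(Y_t,Z_{t+1})\mid\mathcal F_t]\le B_b(Y_t,Z_t)$. Since $\mathbb E\bar D_t\le\delta$, summation yields

$$
\mathbb EB_b(Y_{T\wedge H},Z_{T\wedge H})\le\mathbb EB_b(D_0,0)+H\lambda\delta.
$$

The integrand on the left is nonnegative by (iv), and equals $X_+$ on $\{T>H\}$. On the right, $B_b(x,0)\le2x+\kappa x\log(1/x)$, and this majorant is concave and increasing on $[0,1]$. Therefore

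$$
\mathbb E[X_+;\,T>H]\le\delta\,\bigl(2+\kappa\log(1/\delta)+H\lambda\bigr).
$$

The choice of $s$ gives $\kappa\log(1/\delta)+H\lambda=H(1-2b)=H\tanh(s/2)=\Psi_H(\delta)$. Adding (A.1) proves the bound with constant $4$. □

**Lemma A.2 (Information controls advantage differences).** *For a positive shared policy, the variables $f_t=\bar x_t-x_t$ defined by (3.5) satisfy*

$$
\sum_{t<H}\mathbb Ef_t^2\le9I(\pi).
$$

*Proof.* On $[-1,1]\times[0,1]$, define $\omega(x,m)=x^2/\chi(m)$, where $\chi(m)=1+m(1-m)$. For a direction $(\xi,\zeta)$, put $N=x\zeta/\chi$. The Hessian of $\omega$ in this direction is

$$
\mathcal H=\frac2\chi(\xi-\chi'N)^2+2N^2. \tag{A.2}
$$

Since $\chi+\chi'^2=2-3m(1-m)\le2$, Cauchy–Schwarz gives $\xi^2\le\frac12(\chi+\chi'^2)\mathcal H\le\mathcal H$.

The action law does not depend on $V$, so $\mathbb E[(\bar x_t,\bar m_t)\mid V,h_t]=(x_t,m_t)$. Taylor's formula and $\mathcal H\ge\xi^2$ give

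$$
\mathbb E\,\omega(\bar x_t,\bar m_t)\ge\mathbb E\,\omega(x_t,m_t)+\tfrac12\mathbb Ef_t^2. \tag{A.3}
$$

For observation steps, consider

$$
\Omega(p,n,m)=p\,\omega(n/p-m,\,m)+\tfrac92\,p\log p
$$

on the convex set $0\le n\le p\le1$, $0\le m\le1$, extended continuously by zero at $p=0$. We claim that $\Omega$ is convex. Along an affine path with $p>0$, write

$$
u=n/p,\qquad x=u-m,\qquad r=\dot p/p,\qquad \xi=\dot x,\qquad \zeta=\dot m.
$$

Then $\ddot x=\ddot u=-2r\dot u$, and differentiation gives

$$
\ddot\Omega/p=\mathcal H+2r\zeta\,(\omega_m-\omega_x)+\tfrac92r^2.
$$

Here $|\omega_m-\omega_x|=(|x|/\chi)\,|2+x\chi'/\chi|\le3|x|/\chi$. By (A.2),

$$
\ddot\Omega/p\ge2N^2-6|rN|+\tfrac92r^2=2\bigl(|N|-\tfrac32|r|\bigr)^2\ge0,
$$

which proves the claim.

For each $v$, take $(p,n,m)$ to be the conditional expectation of $(\mathbf 1\{V=v\},\,U\mathbf 1\{V=v\},\,U)$, first given $(h_t,a_t)$ and then given $h_{t+1}$. Apply Jensen's inequality to $\Omega$ and sum over $v$. Since actions leave the posterior unchanged,

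$$
\mathbb E\bigl[\omega(x_{t+1},m_{t+1})+\tfrac92\log w_V(h_{t+1})\bigr]\ge\mathbb E\bigl[\omega(\bar x_t,\bar m_t)+\tfrac92\log w_V(h_t)\bigr]. \tag{A.4}
$$

Sum (A.3) and (A.4) over $t$. We have $x_H=0$, because $U$ is a function of $h_H$, and $\omega(x_0,m_0)\ge0$. Hence

$$
\tfrac12\sum_t\mathbb Ef_t^2\le\tfrac92\,\mathbb E\log\frac{w_V(h_H)}{w_V(h_0)}=\tfrac92\,I(\pi).\qquad\square
$$
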